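# Jealousy-freeness in Fair Division of Mixed Manna: a short hardness proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We study allocations of indivisible items that may be good for some agents and bad for others. Aleksandrov (2020) stated that, with normalised additive utilities, it is NP-hard to decide whether some allocation is *jealousy-free up to one item* (JF1). We prove this by a short reduction with two kinds of agents and two kinds of items. It gives strong NP-hardness when the number of agents is part of the input, and NP-hardness for every fixed number $n\ge 2$ of agents. We also show that the original reduction is incorrect. Finally, we record compact proofs of three existence theorems from the same paper.

## 1 Introduction

Suppose that a department distributes duties among its staff. Some colleagues enjoy giving a public lecture, and others dread it. The head of department would like everyone to end up equally satisfied. Since duties cannot be split, the head may have to tolerate differences that a single duty can account for.

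Aleksandrov [2020] formalised this tolerance as JF1. An agent is *jealous* of anyone whose utility is higher than their own. JF1 permits jealousy if it disappears once the better-off agent loses one good or receives a copy of one of the jealous agent's bads. If agents disagree about which items are good, a JF1 allocation need not exist. Theorem 1 of that paper says that deciding existence is NP-hard for normalised additive utilities.

That paper does not name a main theorem. We take it to be this one, which comes first and has the longest proof. Our proof rests on one observation: if two agents dislike no item in common, copying a bad cannot remove jealousy between them. This lets us confine the difference between their utilities to $\{0,1\}$. A divisibility argument then completes the proof.

## 2 Our contributions

We address the following question.

> *Question: How little is needed to make the existence of a JF1 allocation hard to decide?*

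- With normalised additive utilities, the problem is strongly NP-complete, and NP-complete for each fixed $n\ge2$ (Theorem 1). For two agents, two mixed items suffice. The proof uses only the hardness of PARTITION and 3-PARTITION.
- The original reduction can map a no-instance to a yes-instance (Example 2). Our proof therefore also repairs the theorem.

| | Aleksandrov [2020] | this paper |
|---|---|---|
| reduction from | exact cover by 3-sets | partition into equal sums |
| utility functions | one per 3-set, plus one | two |
| kinds of items | three | two |
| analysis of a JF1 allocation | excludes misplaced items and unequal utilities in turn | one bound and one identity |
| covers two agents | no | yes |

*Table 1: The two reductions.*

We also prove that paper's theorems about the leximin and leximin++ solutions (its Theorems 2, 5 and 6). Here we only condense known arguments.

- Without mixed items, leximin++ is JFX for general utilities, provided that agents of equal utility are listed by increasing bundle size (Theorem 2).
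- For two agents with normalised additive utilities, every allocation that maximises the smaller utility is EFX (Theorem 3).

## 3 Related work

Near jealousy-freeness for goods is due to Gourvès et al. [2014]. Freeman et al. [2019] studied equitability up to one good (EQ1) and up to any good (EQX). Freeman et al. [2020] introduced the idea of copying a bad. JF1 combines the removal of goods with the copying of bads. We know of no argument for its hardness other than that of Aleksandrov [2020]. Our reduction takes its pattern of signs from the three-item counterexample in Proposition 1 of that paper.

The closest reductions concern notions that remove bads instead of copying them. Barman et al. [2023, Theorem 6] prove that EQX is NP-hard for two agents with normalised additive utilities. They combine scaled PARTITION weights with two mixed items of unit value, and our construction has the same general shape. Freeman et al. [2020, Theorem 1] use a special agent, unit-valued bads and parity to prove hardness of EQX with Pareto-optimality. Hosseini and Sethia [2025] prove hardness of EQ1 for non-normalised utilities.

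These results do not give Theorem 1. Indeed, with normalised additive utilities an EQ1 allocation always exists [Hosseini et al., 2025], so a reduction must exploit the difference between copying and removing.

Leximin++ and the arguments behind our Theorems 2 and 3 come from the work of Plaut and Roughgarden [2018] on goods. Freeman et al. [2020] used the one-item transfer for bads, and Aleksandrov [2020] carried both arguments to the present model.

## 4 Formal preliminaries

### 4.1 Model

There are $n\ge2$ agents and a finite set of items. Agent $a$ has a real utility $u_a(S)$ for each bundle $S$. Utilities are *additive* if $u_a(S)=\sum_{o\in S}u_a(o)$, and *general* if nothing is assumed. Additive utilities are *normalised* if all agents value the set of all items at the same number $c$, which may have any sign.

An *allocation* $A=(A_1,\dots,A_n)$ partitions the items into possibly empty bundles. The *marginal utility* of item $o$ for agent $a$ in $A$ is $u_a(A_a\cup\{o\})-u_a(A_a\setminus\{o\})$. An item is *mixed* if, in some allocation, this quantity is positive for one agent and negative for another.

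### 4.2 Axiomatic properties

For agents $a$ and $b$, consider two operations on $A_b$:

- **copying** into it an item of $A_a$ that has negative marginal utility for $a$;
- **removing** from it an item that has positive marginal utility for $b$.

**Definition 1** (JF1). $A$ is JF1 if, whenever $u_a(A_a)<u_b(A_b)$, some single operation leaves $b$ with utility at most $u_a(A_a)$.

**Definition 2** (JFX). $A$ is JFX if, for all $a\ne b$, every single operation leaves $b$ with utility at most $u_a(A_a)$.

**Definition 3** (EFX). With additive utilities, $A$ is EFX if $u_a(A_a)+|u_a(o)|\ge u_a(A_b)$ for all $a\neq b$, all $o\in A_a$ with $u_a(o)<0$, and all $o\in A_b$ with $u_a(o)>0$.

**Definition 4** (PO). $A$ is Pareto-optimal if no allocation raises some agent's utility without lowering another's.

### 4.3 Leximin and leximin++

A *leximin* allocation lexicographically maximises the list of the agents' utilities, sorted in increasing order. A Pareto improvement increases this list, so leximin allocations are PO.

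The *score* of agent $a$ is the pair $s_a(A)=(u_a(A_a),|A_a|)$, and scores are compared lexicographically. A *leximin++* allocation lexicographically maximises the list of scores, sorted in increasing order.

## 5 JF1 with mixed items

We begin with the instance that suggests the reduction. The proof will not depend on it.

**Example 1** [Aleksandrov, 2020]. Two agents value three items at $(1,1,-4)$ and $(-1,-1,0)$. They dislike no item in common, agent 2 has no good, and the goods of agent 1 are worth $1$. Hence JF1 requires $0\le u_1(A_1)-u_2(A_2)\le1$. But this difference is $\pm2$ in every allocation. ⋄

We shall break the bad into pieces, so that the difference can be closed exactly when the pieces can be split evenly. The two decision problems are as follows.

> **POSSIBLEJF1**
> *Data:* agents, items and rational additive utilities.
> *Result:* does some allocation satisfy JF1?

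> **EQUALSUMS**
> *Data:* positive integers $n\ge2$, $T$ and $w_1,\dots,w_r$ with $\sum_i w_i=nT$.
> *Result:* can the weights $w_i$ be split into $n$ parts, each of sum $T$?

EQUALSUMS contains 3-PARTITION, which is strongly NP-hard. For $n=2$ it is PARTITION, which is NP-hard [Garey and Johnson, 1979]. Appending $n-2$ weights equal to $T$ extends the latter hardness to every fixed $n\ge2$, because each new weight fills a part by itself.

**Theorem 1.** *With normalised additive utilities, POSSIBLEJF1 is strongly NP-complete. It is NP-complete for every fixed number $n\ge2$ of agents. Both statements hold even if all agents but one have the same utilities and there are only $n$ mixed items.*

**Proof.** JF1 can be checked in polynomial time, so the problem is in NP. Given an instance of EQUALSUMS, put $N=n+2$. Create $n$ agents, one *task* for each weight, and $n$ *tokens*, with the following utilities.

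| | task $i$ | each token |
|---|:---:|:---:|
| agents $1,\dots,n-1$ | $-Nw_i$ | $1$ |
| agent $n$ | $0$ | $1-NT$ |

Every agent's total is $n(1-NT)$, so the utilities are normalised.

Suppose that the weights split into $n$ parts of sum $T$. Give each agent the tasks of one part and one token. Everyone has utility $1-NT$, so this allocation is JF1.

Conversely, let $A$ be JF1. For $a<n$, put $d_a=u_a(A_a)-u_n(A_n)$. No item is negative for both $a$ and $n$, so jealousy between them can be eliminated only by removing a good. Agent $n$ values no item positively, so $d_a\ge0$. Agent $a$ values no item above $1$, so $d_a\le1$.

Let each agent $b$ hold $k_b$ tokens and tasks of total weight $W_b$. The table gives

$$d_a-(k_a-k_n)=N\,(k_nT-W_a).$$

The left side has absolute value at most $n+1<N$, and the right side is a multiple of $N$. Both are therefore zero:

$$k_a=k_n+d_a\quad\text{and}\quad W_a=k_nT\qquad\text{for all }a<n.$$

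Counting the tokens gives $n=nk_n+\sum_{a<n}d_a$. The last sum lies between $0$ and $n-1$, so $k_n=1$. Thus $W_a=T$ for all $a<n$, and the remaining weight $W_n$ is also $T$.

The construction takes polynomial time, and its numbers are bounded by a polynomial in $n$ and $T$. It therefore preserves strong NP-hardness. ⋄

We next explain why the original reduction cannot be used. It starts from $Q$ triples in a set of $3q$ elements, and has one agent per triple and one extra agent. The items are the elements, $3(Q-q+1)$ fillers and an item $z$. Everyone values each filler at $1$. The agent of a triple values its three elements at $1$ and $z$ at $0$. The last step of the argument infers that exactly $q$ agents hold the elements. However, an agent may hold elements and fillers together.

**Example 2.** Let $q=2$, and take the ten triples in $\{1,\dots,6\}$ that contain $1$. Any two intersect, so there is no exact cover. The reduction creates 11 agents and 27 fillers. Allocate the items as follows.

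- The agent of $\{1,2,3\}$ gets $1,2,3$ and $z$.
- The agent of $\{1,4,5\}$ gets $4,5$ and one filler.
- The agent of $\{1,2,6\}$ gets $6$ and two fillers.
- Each of the other eight agents gets three fillers.

Every agent has utility $3$, so the allocation is JF1. ⋄

## 6 JFX without mixed items

The tokens in Theorem 1 are mixed items. Without such items, even JFX can always be achieved.

**Theorem 2** [Aleksandrov, 2020, Theorem 2]. *With general utilities and no mixed items, every leximin++ allocation, as defined in Section 4.3, is JFX.*

**Proof.** Suppose that an operation with item $o$ violates JFX for agents $a,b$ in $A$. Obtain $B$ by moving $o$ from whichever of the two holds it to the other. The violation says exactly that $u_b(B_b)>u_a(A_a)$.

The score of $a$ also rises. Either $a$ gives up an item of negative marginal utility, or $a$ gains an item whose marginal utility is positive for $b$ and hence non-negative for $a$.

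Thus both new scores exceed $t=\min\{s_a(A),s_b(A)\}$. The scores below $t$ are unchanged, and fewer scores equal $t$. So $A$ is not leximin++. ⋄

The original statement does not specify how agents of equal utility are listed, and the choice matters.

**Example 3.** Three agents value items $x,y,z$ additively at $(-3,-1,-1)$, $(-2,-1,-1)$ and $(-3,0,0)$. The best minimum utility is $-2$, and it requires $A_2=\{x\}$. If tied agents were listed by index, then $(\{y,z\},\{x\},\emptyset)$ would be the unique optimum, since only its list begins with $(-2,2)$. This allocation violates JF1 for agents 1 and 3. ⋄

## 7 JFX, EFX and PO with 2 agents

One cut-and-choose step handles both leximin and leximin++.

**Theorem 3.** *For two agents with normalised additive utilities, every allocation that maximises the smaller utility is EFX.*

**Proof.** Suppose that item $o$ violates EFX for agent 1 in $A$, and put $\delta=|u_1(o)|>0$. Then $u_1(A_1)+\delta<u_1(A_2)$, so $u_1(A_1)<c/2$.

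Move $o$ to the other bundle. Agent 1 values the two new bundles at $u_1(A_1)+\delta$ and $u_1(A_2)-\delta$, and both numbers exceed $u_1(A_1)$. Let agent 2 choose a preferred bundle, which is worth at least $c/2$ to them, and give the other to agent 1. Both utilities now exceed $u_1(A_1)$, so $A$ did not maximise the smaller utility. ⋄

Leximin and leximin++ both maximise the smaller utility. Section 4.3 and Theorem 2 therefore give the following.

**Corollary 1** [Aleksandrov, 2020, Theorems 5 and 6]. *For two agents with normalised additive utilities, every leximin allocation is EFX and PO. If in addition there are no mixed items, every leximin++ allocation is EFX and JFX.*

## 8 Discussion

The common total in our reduction is negative, and this is unavoidable. For additive utilities with non-negative totals, Hosseini et al. [2025, proof of Theorem 4.2] construct an allocation and a threshold $\theta$ with two properties. Every utility is at least $\theta$, and each agent above $\theta$ falls to at most $\theta$ on losing a suitable item. Such an allocation is JF1.

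Aleksandrov [2020, Theorem 4] reuses the exact-cover reduction to claim that deciding the existence of a JF1 and PO allocation is NP-hard for additive $0/1$ utilities. That claim cannot be repaired unless P = NP; see also Freeman et al. [2019, Theorem 4]. Suppose that $m'$ items are valued by someone. PO says that each of them goes to an agent who values it. JF1 then says that every agent receives between $\lfloor m'/n\rfloor$ and $\lceil m'/n\rceil$ of them. This is a bipartite flow problem with lower and upper bounds, so it is solvable in polynomial time.

## 9 Conclusions

We proved that deciding the existence of a JF1 allocation is strongly NP-complete for normalised additive utilities, and NP-complete already for two agents. The proof compares each agent with a single agent who shares none of their bads. Our instances use as many mixed items as agents. Does strong NP-hardness persist with a bounded number of mixed items?
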